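# Conspicuous Subspaces: Learnability for the Information Bottleneck under Correlated Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The Information Bottleneck (IB) objective $I(X;Z)-\beta I(Y;Z)$ improves on the trivial representation only when $\beta$ exceeds a threshold $\beta_0$. Wu, Fischer, Chuang and Tegmark bounded $\beta_0$ from above using a *conspicuous subset* of the examples. We identify this subset when the clean label is uniform on $\mathbb F_2^n$ and is corrupted by additive noise with an arbitrary distribution: it can be taken to be a linear subspace. If $\beta_{\rm lin}$ is the best threshold certified by a subspace, then $\beta_{\rm lin}/(C+\ln\beta_{\rm lin})^C\le\beta_0\le\beta_{\rm lin}$, where $C$ is absolute. There is no dependence on $n$ and no assumption on the noise. More generally, every representation can be replaced by a random linear one of the same rate which, for all noise distributions at once, keeps the relevant information up to a factor polylogarithmic in $I(X;Z)/I(Y;Z)$. One consequence is a dimension-free form of Mrs. Gerber's lemma for arbitrarily correlated noise. The proof uses the polynomial Freiman–Ruzsa theorem to establish a new entropy inequality for three noisy views of a uniform vector.

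## 1 INTRODUCTION

In the *Information Bottleneck* (IB) of Tishby et al. (2000), a representation $Z$ of an input $X$ is trained to predict a label $Y$ by minimizing

$$\mathrm{IB}_\beta(Z)=I(X;Z)-\beta I(Y;Z).\tag{1}$$

Wu et al. (2019) call a dataset $\mathrm{IB}_\beta$-*learnable* if some $Z$ makes (1) negative. This happens exactly when $\beta>\beta_0$, where

$$\frac1{\beta_0}=\sup_{Z-X-Y}\frac{I(Y;Z)}{I(X;Z)}.\tag{2}$$

They give sufficient conditions for learnability, attribute its onset to a conspicuous subset $\Omega$ of the examples, and propose the estimate

$$\beta_0\approx\inf_\Omega\frac{\log(1/p(\Omega))}{\mathrm{KL}\big(p(y|\Omega)\,\|\,p(y)\big)}.\tag{3}$$

Their main application is class-conditional label noise, where they take $\Omega$ to be one class.

What does the conspicuous subset look like when there are very many classes? We study labels made of $n$ binary attributes, with arbitrary correlations among the flips. There are then $2^n$ classes and $2^{2^n}$ sets of classes. We show that it is enough to examine sets defined by parity constraints. Our results are as follows.

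- We prove an entropy inequality for three noisy views of a uniform vector. If one view knows little about each collection of parities, then the three pairwise mutual informations are almost disjoint (Theorem 1).
- We show that every representation has a *linearization* of the same rate. It does not depend on the noise, and it loses only a polylogarithmic factor in $I(Y;Z)/I(X;Z)$ (Theorem 2).
- We deduce that (3), restricted to subspaces, determines $\beta_0$ up to a factor polylogarithmic in $\beta_0$. Near $\beta_0=1$, it determines $\beta_0-1$ up to a fixed power (Theorem 3).
- We give consequences for model capacity, for entropy growth and expansion in $\mathbb F_2^n$, and for symmetric noise (Sections 5 and 6).

All constants are independent of $n$. Logarithms are in base 2 unless written $\ln$.

### 1.1 A Motivating Example

Suppose first that the attributes are flipped independently with probability $0.2$. Then $\beta_0=0.6^{-2}\approx2.78$. This equals $1/\rho_m^2$, where $\rho_m$ is the maximum correlation of $X$ and $Y$. The value $1/\rho_m^2$ is the best threshold that the second-order conditions of Wu et al. can certify. The linear representation $Z=X_1$ is slightly worse: it needs $\beta>1/(1-h(0.2))\approx3.60$, where $h$ is the binary entropy.

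Now let $n$ be even and let the flip pattern be $(u,u^3)$, with $u$ uniform in the field $\mathbb F_{2^{n/2}}$. Weil's bound gives $\rho_m\le2\cdot2^{-n/4}$, so the second-order conditions certify nothing below $\beta=2^{n/2}/4$. But the noise has only $n/2$ bits of entropy, so the linear representation $Z=X$ already succeeds for every $\beta>2$.

Thus second-order analysis can miss the threshold by an exponential factor, while linear representations can miss it too. Our results show that they never miss it by much.

## 2 RELATED WORK

The right side of (2) is the strong data processing constant of Ahlswede and Gács (1976). Anantharam et al. (2013) established this identity and showed that the supremum can exceed $\rho_m^2$. Bruno and Vaccaro (2026) prove that solving IB exactly is NP-hard for general finite distributions.

For independent flips, Mrs. Gerber's lemma (Wyner and Ziv, 1973) gives the whole IB frontier. Samorodnitsky (2016) bounds the entropy of a noisy function by the entropies of its random coordinate projections. Mahdavifar and Beirami (2026) study optimal one-bit representations and the advantage of nonlinear multibit ones. These results rely on the product structure of the noise.

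When the label is a known, randomly chosen linear function of $X$, finding the threshold amounts to a discrete Brascamp–Lieb inequality, and subgroups are exactly extremal (Christ et al., 2013). In that setting the noise is itself linear. Ours need have neither linear nor product structure.

Gowers, Green, Manners and Tao (2025) proved the polynomial Freiman–Ruzsa (PFR) theorem, which describes distributions whose entropy barely grows when an independent copy is added. Abbe et al. (2024) combined it with polarization to study Reed–Muller codes. The closest work to our first step is that of Cohen and Zakharov (2025). They use PFR to make the entropy of a sum nearly additive after quotienting by a subspace whose dimension is proportional to the entropy. Park (2026) improves the quantitative dependence. Our Lemma 4 follows their plan, with entropy replaced by its deficit from $n$. In these results, as in the Bogolyubov–Ruzsa lemma of Sanders (2012), the bounds involve the scales of both summands. A bound on $\beta_0$ must hold even when $I(X;Z)$ is arbitrarily small compared with $I(X;Y)$. To our knowledge, no dimension-free converse to the subspace condition was previously known for general noise.

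We also borrow the two polar transforms of Arıkan (2009), the sifting argument of Kelley and Meka (2023), the density-restoring partitions of Göös et al. (2017), and the slope filtration of Harder and Narasimhan (1975).

## 3 LINEAR LEARNABILITY

Let $G=\mathbb F_2^n$. The clean label $X$ is uniform on $G$, and the observed label is

$$Y=X+N,$$

where $N$ is independent of $X$ and has any distribution on $G$. This also covers richer inputs that determine a uniform clean label. Indeed, one can generate $Z$ from the clean label alone without changing $I(Y;Z)$ or increasing the rate. Representations take finitely many values, which loses nothing in (1) or (2).

Let $G^*$ be the space of parities, that is, linear forms on $G$. For a subspace $P\le G^*$, write $Px$ for the values of the parities in $P$ at $x$. Write $P^\perp\le G$ for the subspace on which they all vanish.

**Definition 1.** A *linear representation* is $Z=(P,PX)$, where $P\le G^*$ is a random subspace independent of $(X,N)$.

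Since $Y$ is uniform and independent of $N$, a linear representation satisfies

$$I(X;Z)=\mathbb E\dim P,\qquad I(Y;Z)=\mathbb E\,[\dim P-H(PN)],\tag{4}$$

where $H(PN)$ is computed with $P$ fixed.

**Sufficient condition from subspaces.** By (4), some linear representation makes (1) negative exactly when $\beta$ exceeds

$$\beta_{\rm lin}=\min_{0\ne P\le G^*}\frac{\dim P}{\dim P-H(PN)}.\tag{5}$$

Hence $\beta_0\le\beta_{\rm lin}$. The ratio in (5) is the ratio in (3) for $\Omega=P^\perp$. We call a minimizing $\Omega$ a *conspicuous subspace*.

## 4 NECESSARY CONDITIONS FOR IB-LEARNABILITY

Can a nonlinear representation learn far below $\beta_{\rm lin}$? We answer this in three steps, starting from an inequality about redundancy.

**Definition 2.** A *source* is a $G$-valued random variable $A$ together with finite-valued side information $\sigma$. Its *view* of an independent uniform $X$ is $O_A=(X+A,\sigma)$. The source is $\lambda$-*spread* if $I(PX;O_A)\le\lambda\dim P$ for every $P\le G^*$.

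**Theorem 1 (Three views).** *There is an absolute constant $C$ with the following property. Let $O_1,O_2,O_3$ be the views of the same $X$ through three independent sources. If the first source is $\lambda$-spread, where $0<\lambda\le1$, then*

$$\sum_{i<j}I(O_i;O_j)\le\Big(1+\frac{C}{\log(2/\lambda)}\Big)\big[I(O_1;O_2)+I(O_1,O_2;O_3)\big].\tag{6}$$

The proof is in Appendix D. Without the spread assumption the best factor is $3/2$. For intuition, suppose each view reveals a random subspace of parities. The left side then exceeds the bracket by at most the expected dimension of the triple intersection. If that is comparable to the pairwise intersections, much of it lies in one fixed small subspace, contrary to spreadness. The work is to find substitutes for these subspaces when the views are nonlinear.

By Theorem 1, doubling the number of views on each side almost quadruples their mutual information, for as long as the pooled views remain spread. The information that they hold about $X$ at most doubles. Two single views must therefore share very little. This leads to our main result, which is stated using

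$$\psi(x)=x\,\big(C_0+\ln(1/x)\big)^{C_0},\qquad\psi(0)=0,$$

where $C_0\ge1$ is a large absolute constant. The function $\psi$ is increasing and concave on $[0,1]$.

**Theorem 2 (Linearization).** *Let $Z$ be any representation of $X$, with $R=I(X;Z)>0$. There is a linear representation $Z_{\rm lin}$ with $I(X;Z_{\rm lin})=R$ such that, simultaneously for every distribution of $N$,*

$$\frac{I(Y;Z)}{R}\le\psi\Big(\frac{I(Y;Z_{\rm lin})}{R}\Big).\tag{7}$$

The proof is in Appendix E, and the construction is explicit. Take the subspace of parities about which $Z$ has the most information per dimension, condition on it, and repeat. This gives a chain of subspaces. If $Z$ has $\kappa$ bits per dimension about one layer of the chain, then $Z_{\rm lin}$ reveals that layer with probability $\kappa$.

**Theorem 3 (Conspicuous Subspace Condition).** *There is an absolute constant $c>0$ such that, for every $n$ and every nonuniform $N$,*

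$$\frac{\beta_{\rm lin}}{(C_0+\ln\beta_{\rm lin})^{C_0}}\le\beta_0\le\beta_{\rm lin},\qquad 1-\frac1{\beta_0}\ge c\Big(1-\frac1{\beta_{\rm lin}}\Big)^8.\tag{8}$$

The proof is in Appendix F. The first bound is informative for heavy noise, and the second for light noise.

## 5 DISCUSSION

**The cost of linear models.** Wu et al. suggest measuring the capacity of a model class by how far it delays the onset of learning. Here linear models cause only a polylogarithmic delay, and the same holds beyond the onset.

**Corollary 2.1.** *There is an absolute constant $C$ such that, if $\mathrm{IB}_\beta(Z)<0$ and $\beta'=C\beta\log^C(2\beta)$, then $\mathrm{IB}_{\beta'}(Z_{\rm lin})\le\mathrm{IB}_\beta(Z)$.*

All corollaries are proved in Appendix G.

**The information plane.** Theorem 2 applies at every point of the Pareto frontier. Wherever $I(Y;Z)$ is at least a fixed fraction of $I(X;Z)$, linear representations reach the frontier up to a constant factor.

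**Sharpness.** Some loss is necessary. For independent flips with probability $\rho$, we have $\beta_0=(1-2\rho)^{-2}$ and $\beta_{\rm lin}=1/(1-h(\rho))$. As $\rho\to1/2$, the ratio $\beta_{\rm lin}/\beta_0$ tends to $2\ln2$. As $\rho\to0$, the ratio $(\beta_{\rm lin}-1)/(\beta_0-1)$ is unbounded, so the exponent $8$ cannot be replaced by $1$. We do not know whether the polylogarithmic factor in (7) can be replaced by a constant.

## 6 SPECIAL CASES

**Entropy growth and expansion.** Theorem 3 can be stated without representations. It says that noise which raises the entropy of all subspaces raises the entropy of all distributions.

**Corollary 3.1.** *Suppose that $H(PN)\ge\alpha\dim P$ for all $P\le G^*$, where $0\le\alpha\le1$. Put $\theta=\min\{1-c\alpha^8,\ \psi(1-\alpha)\}$. Every $G$-valued $A$ independent of $N$ satisfies*

$$n-H(A+N)\le\theta\,\big(n-H(A)\big).$$

*In particular, if $S\subseteq G$ has density $s>0$, then $S+\operatorname{supp}N$ has density at least $s^\theta$.*

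**Symmetric noise.** With enough symmetry, a single class is a conspicuous subspace. The entropy of the noise then determines $\beta_0$ to the accuracy of (8).

**Corollary 3.2.** *If the law of $N$ is nonuniform and invariant under a group of linear maps acting irreducibly on $G$, then $\beta_{\rm lin}=n/(n-H(N))$.*

Examples include matrix-valued noise whose probabilities depend only on rank. They also include the uniform distribution on a multiplicative subgroup of $\mathbb F_{2^n}$ that lies in no proper subfield.

## 7 CONCLUSION

For uniform binary attributes under arbitrary additive noise, subspaces determine the onset of learning up to a dimension-free polylogarithmic factor. The reason is that every representation has one linearization that works for all noise distributions. It remains open whether the factor can be made constant, and whether the result extends to odd characteristic.

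# Appendix

Appendix A fixes notation and states the two external results that the proofs use. Appendix B proves a regularity lemma, and Appendix C converts it into a counting lemma. Theorems 1, 2 and 3 are proved in Appendices D, E and F, and the corollaries in Appendix G. An unnumbered $C$ is an absolute constant that may change between occurrences.

## A Preliminaries: sources and subspaces

Here $G$ is any $n$-dimensional space over $\mathbb F_2$. The *deficiency* of a source is

$$D(A)=n-H(A|\sigma).$$

The source $A+B$ is formed from independent summands and carries the side information of both. Thus $D(A+B)\le\min\{D(A),D(B)\}$. Shifting a source by a function of its side information changes none of our quantities, and we identify such sources.

For $P\le G^*$, the source $PA$ lives on $G/P^\perp$, whose dual is $P$. The source $A|P$ is obtained by adding $PA$ to the side information and shifting the value into $P^\perp$. Its deficiency is measured in $P^\perp$, whose dual is $G^*/P$. The chain rule gives $D(A)=D(PA)+D(A|P)$. Since conditioning reduces entropy,

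$$D(A+B)-D(PA+PB)=D\big((A+B)|P\big)\le D\big((A|P)+(B|P)\big).\tag{9}$$

Uniformity of $X$ gives

$$D(PA)=I(PX;O_A),\qquad D(A+B)=I(O_A;O_B).\tag{10}$$

In particular, $A$ is $\lambda$-spread exactly when $D(PA)\le\lambda\dim P$ for all $P$.

**Stacks.** Take independent copies $(A_i,\sigma_i)$ of $A$. The source $A^{(m)}$ has value $A_1$ and side information $(\sigma_1,\dots,\sigma_m,A_1+A_2,\dots,A_1+A_m)$. Its view is equivalent to $m$ conditionally independent views through $A$. We have

$$D(A^{(m)})\le mD(A),\qquad(A^{(m)})^{(k)}=A^{(mk)},\qquad A^{(m)}|P=(A|P)^{(m)}.$$

Write $A^+=A^{(2)}$ and $A^-=A_1+A_2$. The chain rule gives

$$D(A^+)+D(A^-)=2D(A).\tag{11}$$

For a word $w$ in $\{+,-\}$, let $A^w$ be the result of applying these operations from left to right. A view through $A^-$ can be simulated from a view through $A$. By induction, a view through $A^w$ with $|w|\le t$ can be simulated from a view through $A^{(2^t)}$. So if $A^{(2^t)}$ is $\lambda$-spread, every such $A^w$ is $\lambda$-spread.

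**Mixtures.** The mixture $E$ of $A$ and $B$ selects one of them by a fair coin, which is recorded in the side information. Then $E|P$ is the mixture of $A|P$ and $B|P$, and

$$D(E)=\tfrac12\big(D(A)+D(B)\big),\qquad D(A+B)\le2D(E^-).\tag{12}$$

**Lemma 1.** *Given finitely many sources $E_k$ and numbers $\lambda_k>0$, there is $P$ with $\dim P\le\sum_kD(E_k)/\lambda_k$ such that every $E_k|P$ is $\lambda_k$-spread.*

*Proof.* Let $P$ maximize $\sum_kD(PE_k)/\lambda_k-\dim P$. Comparison with the zero subspace bounds $\dim P$. For $P'\supseteq P$, all increments $D(P'E_k)-D(PE_k)$ are nonnegative. Maximality therefore bounds each by $\lambda_k\dim(P'/P)$. This increment is the deficiency of $E_k|P$ on $P'/P$. ∎

**Lemma 2.** *If $A$ and $B$ are independent $\lambda$-spread sources on $G_1$ and $G_2$, then $(A,B)$ is $\lambda$-spread on $G_1\times G_2$.*

*Proof.* For $P\le G_1^*\times G_2^*$, let $P_1$ be its intersection with the first factor and $P_2$ its projection on the second. Then $\dim P=\dim P_1+\dim P_2$. Conditionally on the side information,

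$$H(P(A,B))\ge H(P_1A)+H(P(A,B)\,|\,A)=H(P_1A)+H(P_2B)\ge(1-\lambda)\dim P.\qquad∎$$

**Lemma 3.** *Let $L,L'$ be independent random subspaces, and let $Q$ be the sum of $m$ further independent copies of $L'$. The expected codimension of $L\cap L'\cap Q$ in $L\cap L'$ is at most $\mathbb E\dim L/(m+1)$.*

*Proof.* Let $Q_j=L_1'+\dots+L_j'$, and let $e_j$ be the expected codimension with $Q_j$ in place of $Q$. The sequence $e_j$ is nonincreasing. Since $L\cap Q_{j+1}$ contains $(L\cap Q_j)+(L\cap L'_{j+1})$,

$$e_j\le\mathbb E\dim(L\cap Q_{j+1})-\mathbb E\dim(L\cap Q_j).$$

Sum over $0\le j\le m$. ∎

**External results.** For $G$-valued random variables, put $d[V;W]=H(V'+W')-\frac12H(V)-\frac12H(W)$, where $V',W'$ are independent copies. We use Theorem 1.8 and Lemma A.2 of Gowers et al. (2025).

- **PFR.** For all $V,W$ there is a subspace of $G$ whose uniform distribution $U$ satisfies $d[V;U]+d[W;U]\le11\,d[V;W]$.
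- **Entropic Balog–Szemerédi–Gowers (BSG).** For jointly distributed $V,W$ with sum $S$,
$$\mathbb E_{s\sim S}\,d\big[(V|S=s);(W|S=s)\big]\le3I(V;W)+2H(S)-H(V)-H(W).$$

If $U$ is uniform on $Q^\perp$, then $2d[W;U]=2H(QW)+D(W)-\dim Q$. Also $D(W)\ge\dim Q-H(QW)$. Taking $V=W$ in PFR therefore gives a subspace $Q\le G^*$ with

$$H(QW)\le11\,d[W;W],\qquad\dim Q\ge D(W)+2H(QW)-11\,d[W;W].\tag{13}$$

## B A regularity lemma for sums

**Lemma 4.** *There is an absolute constant $C_1$ with the following property. For all sources $A,B$ and all $0<\delta\le1/2$, some $P\le G^*$ satisfies*

$$\dim P\le\delta^{-C_1}\big(D(A)+D(B)\big),\qquad D\big((A+B)|P\big)\le\delta\big(D(A)+D(B)\big).$$

*Proof.* We first treat a single source $A$. Take four independent copies, let $\sigma$ be all their side information, and put

$$S=A_1+A_2+A_3+A_4,\qquad\iota=I(A_1+A_2;A_1+A_3\,|\,S,\sigma).$$

The source $A^{-+}$ is $A_1+A_2$ given $(S,\sigma)$. The source $A^{+-}$ is $A_1+A_2$ given $(S,\sigma,A_1+A_3)$. Applying (11) to $A^-$ gives

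$$D(A^{+-})+D(A^{--})=2D(A^-)+\iota.\tag{14}$$

**Step 1.** We claim that if $A^+$ is $\lambda$-spread, with $0<\lambda\le1$, then

$$D(A^-)\le132\,\iota+8\sqrt\lambda\,D(A).\tag{15}$$

Put $\tau=(\sigma_1,\sigma_3,A_1+A_3)$ and $\tau'=(\sigma_2,\sigma_4,A_2+A_4)$. These are independent and identically distributed. Let $V_\tau$ have the law of $A_1$ given $\tau$. Given $(\tau,\tau')$, the variable $A_1+A_2$ is an independent sum $W=V_\tau+V_{\tau'}$.

Apply BSG to $(A_1+A_2,A_2+A_3)$ conditionally on $(S,\sigma)$, and average. By symmetry, the entropy terms cancel and the mutual information is $\iota$. Given their sum, the two variables are translates of each other. Hence $\mathbb E\,d[W;W]\le3\iota$.

For each $(\tau,\tau')$, choose $Q$ by (13) and put $\xi=H(QW)$. Then

$$\dim Q-5\xi\ge D(W)-44\,d[W;W],\qquad H(QV_\tau)\le\xi,\qquad H(QV_{\tau'})\le\xi.$$

Let $L_\tau$ maximize $\dim L-2H(LV_\tau)$. The maximum is nonnegative, so $\dim L_\tau\le2D(V_\tau)$. Comparison with $L_\tau+Q$ shows that $Q\cap L_\tau$ has codimension at most $2\xi$ in $Q$. The same holds for $\tau'$.

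Let $P$ be the sum of $m=\lfloor\lambda^{-1/2}\rfloor$ fresh copies of $L_\tau$. Let $e$ be the codimension of $L_\tau\cap L_{\tau'}\cap P$ in $L_\tau\cap L_{\tau'}$. Then

$$D(PV_\tau)\ge\dim(Q\cap P)-\xi\ge\dim Q-5\xi-e.$$

Lemma 3 gives $\mathbb Ee\le2D(A^+)/(m+1)$. Since $P$ is independent of $\tau$, spreadness gives $\mathbb ED(PV_\tau)\le2\lambda mD(A^+)$. Taking expectations,

$$D(A^{+-})\le132\,\iota+4\sqrt\lambda\,D(A^+).$$

Now $D(A^+)\le2D(A)$, and (14) gives $D(A^{+-})\ge D(A^-)$. This proves (15).

**Step 2.** Suppose that $A^{(2^t)}$ is $\lambda$-spread, and define

$$a_j=2^{-j}\sum_{|w|=j}D(A^{w-})-8\sqrt\lambda\,D(A).$$

By (11), the average of $D(A^w)$ over $|w|=j$ is $D(A)$. Applying (14) and (15) to each $A^w$ gives $a_{j+1}\ge\frac{265}{264}a_j$ for $j<t$. Since $a_t\le D(A)$,

$$D(A^-)\le\big(8\sqrt\lambda+(264/265)^t\big)D(A).\tag{16}$$

**Step 3.** Let $E$ be the mixture of $A$ and $B$. Set $\lambda=(\delta/16)^2$, and take the least $t$ with $(264/265)^t\le\delta/2$. Lemma 1 gives $P$ such that $(E|P)^{(2^t)}$ is $\lambda$-spread and

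$$\dim P\le2^tD(E)/\lambda\le\delta^{-C_1}D(E).$$

By (16), $D((E|P)^-)\le\delta D(E)$. The lemma follows from (9) and (12). ∎

## C Counting zero-sum triples

In this section $q\ge2$ is an integer and $0<\mu\le q^{-2C_1-2}$. Norms on $G$ use the uniform probability measure.

**Lemma 5.** *Let $r\ge0$ and $F_1,F_2,F_3:G\to[0,2^r]$. Suppose that, for every $k\ge0$, each $F_i$ has average at most $2^{\mu k}$ on every affine subspace of codimension $k$. Then, for independent uniform $x,y$,*

$$\mathbb E\,F_1(x)F_2(y)F_3(x+y)\le2^{5r/q}.$$

*Proof.* Let $g(w)=\mathbb E_xF_1(x)F_2(x+w)$. Since $\mathbb EF_1\le1$, the function $g$ satisfies the same bound on affine averages. Also $\|F_3\|_{q/(q-1)}\le2^{r/q}$. By Hölder's inequality, it suffices to show that $\rho=\log\|g\|_q$ is at most $4r/q$. We may assume $\rho>0$.

Put $s_1=0$. Draw $(x,y,s_2,\dots,s_q)$ with the following density relative to the uniform measure:

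$$2^{-q\rho}\prod_{i=1}^qF_1(x+s_i)F_2(y+s_i).$$

This is a probability density, and $w=x+y$ has density $2^{-q\rho}g^q$. Nonnegativity of relative entropy gives $\mathbb E\log g(w)\ge\rho$.

Given $s=(s_2,\dots,s_q)$, the variables $x$ and $y$ are independent. Let $b_s$ be the sum of their deficiencies. The joint density is at most $2^{2qr}$, so $\mathbb Eb_s\le2qr$.

Apply Lemma 4 for each $s$, with $\delta=q^{-2}$. It gives $P_s$ with $\dim P_s\le q^{2C_1}b_s$, such that the deficiency of $w$ within its coset of $P_s^\perp$ averages at most $q^{-2}b_s$. On each coset, the Gibbs variational inequality bounds the mean of $\log g(w)$ by this deficiency plus the logarithm of the uniform average of $g$. Therefore

$$\rho\le\mathbb E\log g(w)\le\big(q^{-2}+\mu q^{2C_1}\big)\mathbb Eb_s\le4r/q.\qquad∎$$

A *cell* is a pair $(S,L)$, where $L\le G^*$ and $S$ is a nonempty subset of a coset of $L^\perp$. Its *residual* is $r=\log(|L^\perp|/|S|)$. Its *subcells* are the cells $(S\cap K,L')$, where $L'\supseteq L$ and $K$ is a coset of $L'^\perp$ that meets $S$. The cell is $\mu$-*flat* if each such subcell has residual at least $r-\mu\dim(L'/L)$.

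**Lemma 6.** *Let $(S_i,L_i)$, $i=1,2,3$, be $\mu$-flat cells with residuals $r_i$, and let $\Pi=L_1+L_2+L_3$. The number $M$ of zero-sum triples in $S_1\times S_2\times S_3$ satisfies*

$$\log M\le\sum_i\log|S_i|-n+\dim(L_1\cap L_2\cap L_3)+\mu\sum_i\dim(\Pi/L_i)+\frac5q\sum_ir_i.$$

*Proof.* Group the triples $(w_1,w_2,w_3)$ by $(\Pi w_1,\Pi w_2)$. The cells prescribe the values of the forms $(\chi,0)$ for $\chi\in L_1$, $(0,\chi)$ for $\chi\in L_2$, and $(\chi,\chi)$ for $\chi\in L_3$. These forms span a space of dimension $\sum_i\dim L_i-\dim\bigcap_iL_i$. So the logarithm of the number of groups is at most

$$2\dim\Pi-\sum_i\dim L_i+\dim\bigcap_iL_i.$$

Within one group, identify the three cosets with $\Pi^\perp$ using base points that sum to zero. By flatness, the functions $F_i=2^{r_i-\mu\dim(\Pi/L_i)}\mathbf 1_{S_i}$ satisfy Lemma 5 on $\Pi^\perp$ with $r=\sum_ir_i$. So the logarithm of the size of the group is at most

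$$2(n-\dim\Pi)-\sum_ir_i+\mu\sum_i\dim(\Pi/L_i)+\frac5q\sum_ir_i.$$

Add the two bounds and use $\log|S_i|=n-\dim L_i-r_i$. ∎

## D Proof of Theorem 1

Let the sources be $(A_i,\sigma_i)$, and put $\sigma=(\sigma_1,\sigma_2,\sigma_3)$. From one draw of the three sources, form

$$W_1=A_2+A_3,\qquad W_2=A_1+A_3,\qquad W_3=A_1+A_2.$$

Write $\mathbf W=(W_1,W_2,W_3)$, and let $\sigma^{(i)}$ be the side information of the two summands of $W_i$. The bracket in (6) equals

$$\Gamma=\sum_iH(O_i)-H(O_1,O_2,O_3)=2n-H(\mathbf W|\sigma).$$

By (10), we must bound $\Delta=\sum_iD(W_i)-\Gamma$. Any two of the $W_i$ determine the third, so

$$D(W_i)+D(W_j)\le\Gamma\qquad(i\ne j).\tag{17}$$

Thus $\Delta\le\Gamma/2$, and we may assume that $\lambda$ is below a small absolute constant. Set

$$T=\big\lfloor\tfrac1{15}\log(1/\lambda)\big\rfloor,\qquad\nu=2^{-14T}.$$

We may then assume $T\ge2$ and $2^{-T}\le T^{-2C_1-2}$.

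Write $x\lesssim y$ for $x\le Cy+C_T\log(n+2)$, where $C$ is absolute and $C_T$ depends only on $T$. It suffices to prove

$$\Delta\lesssim\Gamma/T.\tag{18}$$

To see this, replace each source by its $k$-fold product. This preserves spreadness by Lemma 2, and multiplies $\Delta$, $\Gamma$ and $n$ by $k$. Dividing (18) by $k$ and letting $k\to\infty$ gives $\Delta\le C\Gamma/T$.

**Step 1: decomposing the sums.** A *decomposition* of $W_i$ is a random cell $J_i=(S_i,L_i)$, jointly distributed with $(W_i,\sigma^{(i)})$, such that $W_i$ is uniform on $S_i$ given $(J_i,\sigma^{(i)})$. Let $r_i$ be its residual. Define

$$\Phi(\mu)=\min\Big\{\nu\dim P+\sum_i\mathbb E\big[r_i+\mu\dim(L_i/P)\big]\Big\}.\tag{19}$$

The minimum is over nonrandom $P\le G^*$ and decompositions with $L_i\supseteq P$. It is attained by compactness.

We claim that $\Phi(\mu)\le3\Gamma+3\log(n+1)$. Let $p$ be the law of $W_i$ given $\sigma^{(i)}$, and draw $u$ uniformly from $(0,p(W_i)]$. Given $u$, the variable $W_i$ is uniform on $\{p\ge u\}$. The variable $v=\ln(1/u)$ is nonnegative with mean at most $n+1$, so its differential entropy is at most $1+\ln(n+1)$ nats. Given $W_i$, it is a shifted standard exponential, with entropy one nat. Hence $u$ carries at most $\log(n+1)$ bits about $W_i$. Taking $S_i=\{p\ge u\}$ and $P=L_i=0$ gives $\mathbb Er_i\le D(W_i)+\log(n+1)$, which proves the claim.

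The function $\Phi$ is nonnegative and nondecreasing. So some $\mu=2^{-t}$ with $T\le t<2T$ satisfies

$$\Phi(\mu)-\Phi(\mu/2)\lesssim\Gamma/T.$$

Fix this $\mu$ and a minimizer in (19).

We refine each cell $(S,L)$ into $\mu$-flat cells. Start with $S'=S$. Among the subcells of $(S',L)$, choose one that minimizes its residual plus $\mu$ times the dimension of its space of parities. Remove its points from $S'$ and repeat. By minimality, each chosen cell is flat, and its cost exceeds that of $(S,L)$ by at most $\log(|S|/|S'|)$. The average excess is at most $\int_0^1\log(1/x)\,dx=\log e$. The refined decompositions therefore have total cost at most $\Phi(\mu)+5$.

From now on, use the refined decompositions, and put $\ell=\sum_i\mathbb E\dim(L_i/P)$. Using them as competitors at $\mu/2$ gives $\Phi(\mu/2)\le\Phi(\mu)+5-\mu\ell/2$. Consequently,

$$\mu\ell\lesssim\Gamma/T,\qquad\sum_i\mathbb Er_i\lesssim\Gamma,\qquad\dim P\lesssim\Gamma/\nu.\tag{20}$$

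For a fixed $P'\supseteq P$, we obtain another competitor by splitting each cell along the cosets of $(L_i+P')^\perp$. This does not increase the mean residual. It replaces $\dim(L_i/P)$ by $\dim(L_i/P)-\dim((L_i\cap P')/P)$. Hence

$$\mu\,\mathbb E\dim\big((L_3\cap P')/P\big)\le\nu\dim(P'/P)+5.\tag{21}$$

**Step 2: the triple intersection is small.** Draw each $J_i$ from $(W_i,\sigma^{(i)})$ using independent randomness. Put $\omega_i=(A_i,\sigma_i)$. In this step, all subspaces are taken modulo $P$. Let $m=2^{3T}$.

Given $\omega_1$, the subspaces $L_3$ and $L_2$ are independent. Lemma 3 gives a subspace $Q_1$, generated from $\omega_1$ and fresh randomness, with $\mathbb E\dim Q_1\le m\ell$. It contains $L_3\cap L_2$ up to expected codimension $\ell/m$. In the same way, we generate $Q_2$ from $\omega_2$, with $\mathbb E\dim Q_2\le m\ell$, containing $L_3\cap L_1$ up to expected codimension $\ell/m$.

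The subspaces $Q_1$ and $Q_2$ are independent. Apply Lemma 3 to them with $m^2$ copies. This gives $Q$, independent of everything so far, with $\mathbb E\dim Q\le m^3\ell$. It contains $Q_1\cap Q_2$ up to expected codimension $\ell/m$. By (21),

$$\mathbb E\dim(L_1\cap L_2\cap L_3)\le\frac{3\ell}m+\mathbb E\dim(L_3\cap Q)\le\frac{3\ell}m+\frac{\nu m^3\ell+5}{\mu}.$$

Now $1/\mu\le2^{2T}$ and $\ell\lesssim2^{2T}\Gamma$. Restoring $P$ to the notation, we get

$$\mathbb E\dim\big((L_1\cap L_2\cap L_3)/P\big)\lesssim2^{-T}\Gamma.\tag{22}$$

**Step 3: counting.** In this step, all entropies and mutual informations are conditional on $\sigma$. Since $\sigma_i$ is independent of $(W_i,J_i,\sigma^{(i)})$, we have $H(W_i|J_i)=\mathbb E\log|S_i|$.

Given $\mathbf J=(J_1,J_2,J_3)$, the triple $\mathbf W$ is a zero-sum triple in $S_1\times S_2\times S_3$. Apply Lemma 6 with $q=T$, and note that $\dim(\Pi/L_i)\le\sum_j\dim(L_j/P)$. By (20) and (22),

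$$H(\mathbf W|\mathbf J)-\sum_iH(W_i|J_i)+n-\dim P\lesssim\Gamma/T.\tag{23}$$

The cells were drawn independently given $\mathbf W$ and $\sigma$. Therefore

$$\sum_iI(J_i;W_i)-I(\mathbf J;\mathbf W)=\sum_iH(J_i)-H(\mathbf J)\ge I(J_3;J_1,J_2).$$

Both $J_3$ and $(J_1,J_2)$ determine $PW_3=PW_1+PW_2$. So the right side is at least

$$H(PW_3)\ge H(PA_1)\ge(1-\lambda)\dim P.$$

Since $\Delta=H(\mathbf W)-\sum_iH(W_i)+n$, combining this with (23) gives $\Delta-\lambda\dim P\lesssim\Gamma/T$. Finally, $\lambda\le2^{-15T}$ and (20) give $\lambda\dim P\lesssim2^{-T}\Gamma$. This proves (18). ∎

## E Proof of Theorem 2

For $0<\kappa\le1$, call $A$ $\kappa$-*regular* if $A^{(m)}$ is $14\sqrt{m\kappa}$-spread for every $m\in\{1,2,4,\dots\}$ with $m\kappa\le1$. In that case, each of these stacks $A^{(m)}$ is $m\kappa$-regular.

**Lemma 7.** *There is an absolute constant $C_2$ such that, with $\varphi(x)=x\log^{C_2}(2/x)$, every $\kappa$-regular source satisfies $D(A^-)\le2\varphi(\kappa)D(A)$.*

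*Proof.* For three independent sources $A,A,B$, the bracket in (6) is $D(A^-)+D(A^++B)$. If $A$ is $\lambda$-spread and $\varepsilon=C/\log(2/\lambda)$, Theorem 1 therefore gives

$$2D(A+B)\le(1+\varepsilon)D(A^++B)+\varepsilon D(A^-).$$

Apply this with $B=A$ and with $B=A^+$. Since $D(A^-)\le D(A^++A)\le D(A^{+-})$ by (10), we obtain

$$4D(A^-)\le(1+2\varepsilon)^2D(A^{+-}).\tag{24}$$

Now let $A$ be $\kappa$-regular, and put $k=\lfloor\log(1/\kappa)\rfloor$. For $1\le j\le k$, the stack $A^{(2^{k-j})}$ is $\min\{1,14\cdot2^{-j/2}\}$-spread. It thus satisfies (24) with $2\varepsilon\le a/j$, for an absolute $a\ge1$. Multiplying these inequalities gives

$$D(A^-)\le4^{-k}\prod_{j=1}^k\Big(1+\frac aj\Big)^2\,D\big((A^{(2^k)})^-\big)\le2^{-k}(k+1)^{2a}D(A).$$

Take $C_2=2a$. ∎

**Lemma 8.** *Suppose $D(A)\le\kappa n$ and $D(B)\le\eta n$, with $\kappa,\eta\in(0,1]$. There is $P$ with $\dim P\le n/2$ and*

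$$D\big((A|P)+(B|P)\big)\le C\kappa\,\varphi(\eta)\,n.$$

*Proof.* If $\eta<\kappa$, then $\eta\varphi(\kappa)\le\kappa\varphi(\eta)$. So by symmetry we may assume $\kappa\le\eta$. Choose a power of two $M$ with $\eta/2<M\kappa\le\eta$. Let $E$ be the mixture of $A^{(M)}$ and $B$, so that $D(E)\le\eta n$.

Apply Lemma 1 to the stacks of $A$ and of $E$, with the spread parameters from the definition of regularity. This makes $A|P$ $\kappa$-regular and $E|P$ $\eta$-regular, with

$$\dim P\le\frac{2n}{14}\sum_{j\ge0}2^{-j/2}\le\frac n2.$$

For the rest of the proof, condition all sources on $P$. This does not increase their deficiencies. By (12) and Lemma 7,

$$\frac{D(A^{(M)}+B)}M\le\frac{4\varphi(\eta)\eta n}M\le8\kappa\varphi(\eta)n.$$

For a power of two $m<M$, apply (17) to the sources $A^{(m)},A^{(m)},B$. Together with Lemma 7, it gives

$$\frac{D(A^{(m)}+B)}m-\frac{D(A^{(2m)}+B)}{2m}\le\frac{D\big((A^{(m)})^-\big)}{2m}\le\kappa\varphi(m\kappa)n.$$

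For $m=2^{-j}M$, we have $\varphi(m\kappa)\le2^{-j}(j+2)^{C_2}\varphi(\eta)$. Summing over $m$ proves the lemma. ∎

**Lemma 9.** *If $C_0$ is large enough, $n\ge1$, and $A$ is $\kappa$-spread with $0\le\kappa\le1$, then every source $B$ satisfies*

$$D(A+B)\le\kappa n\,\psi\big(D(B)/n\big).$$

*Proof.* Put $\eta=D(B)/n$. The cases $\kappa=0$ and $\eta=0$ are immediate.

Start from $P_0=G^*$. Given $P_j$ of dimension $n_j>0$, apply Lemma 8 to $P_jA$ and $P_jB$, with parameters $\kappa$ and $\eta_j=\min\{1,\eta n/n_j\}$. This is allowed because $A$ is $\kappa$-spread. It gives $P_{j+1}\subseteq P_j$ of at most half the dimension, so the process ends at the zero subspace. By (9) and $\eta_j\ge\eta$,

$$D(A+B)\le C\kappa\sum_jn_j\varphi(\eta_j)\le C\kappa n\log^{C_2}(2/\eta)\sum_{j\ge0}\min\{2^{-j},\eta\}.$$

The last sum is at most $3\eta\log(2/\eta)$. Choose $C_0$ accordingly. ∎

*Proof of Theorem 2.* Let $A$ be the source with value $X$ and side information $Z$. Then $D(A)=R$ and $D(A+N)=I(Y;Z)$.

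Build a chain $0=P_0\subset P_1\subset\dots\subset P_k=G^*$ by choosing each $P_j\supsetneq P_{j-1}$ to maximize

$$\kappa_j=\frac{D(P_jA)-D(P_{j-1}A)}{n_j},\qquad n_j=\dim(P_j/P_{j-1}).$$

These slopes lie in $[0,1]$. They are nonincreasing, since otherwise $P_{j+1}$ would have been a better choice than $P_j$. Put $A_j=(P_jA)|P_{j-1}$ and $N_j=(P_jN)|P_{j-1}$. By maximality, $A_j$ is $\kappa_j$-spread. Also $\sum_j\kappa_jn_j=R$.

Set $\kappa_0=1$ and $\kappa_{k+1}=0$. Let $P=P_j$ with probability $\kappa_j-\kappa_{j+1}$ for $0\le j\le k$, and let $Z_{\rm lin}=(P,PX)$. This construction does not involve $N$. Since $\Pr(P\supseteq P_j)=\kappa_j$, (4) gives

$$I(X;Z_{\rm lin})=\sum_{j=1}^k\kappa_jn_j=R,\qquad I(Y;Z_{\rm lin})=\sum_{j=1}^k\kappa_jD(N_j).$$

Apply (9) along the chain, then Lemma 9, and then Jensen's inequality:

$$I(Y;Z)\le\sum_jD(A_j+N_j)\le\sum_j\kappa_jn_j\,\psi\Big(\frac{D(N_j)}{n_j}\Big)\le R\,\psi\Big(\frac{I(Y;Z_{\rm lin})}R\Big).\qquad∎$$

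## F Proof of Theorem 3

By (4) and (5), $I(Y;Z_{\rm lin})\le R/\beta_{\rm lin}$. Theorem 2 and (2) then give $1/\beta_0\le\psi(1/\beta_{\rm lin})$. Together with $\beta_0\le\beta_{\rm lin}$, this is the first assertion.

For the second, put

$$\alpha=1-\frac1{\beta_{\rm lin}}=\min_{P\ne0}\frac{H(PN)}{\dim P}.$$

We may assume $\alpha>0$. Fix $P$, and let $\gamma=d[PN;PN]=D(PN)-D(PN^-)$. Applying (13) to $PN$ gives a subspace $Q\subseteq P$. Since $\dim Q\le H(QN)/\alpha$ and $H(QN)\le11\gamma$,

$$D(PN)\le11\gamma+(1/\alpha-2)H(QN)\le11\gamma/\alpha.$$

Thus $D(PN^-)\le(1-\alpha/11)D(PN)$ for every $P$. It follows that $\beta_{\rm lin}(N^-)\ge(1+\alpha/11)\beta_{\rm lin}(N)$, that is,

$$\beta_{\rm lin}(N^-)-1\ge\tfrac{12}{11}\big(\beta_{\rm lin}(N)-1\big).\tag{25}$$

Here uniform noise is assigned infinite thresholds.

Choose an absolute $b\ge1$ with $\psi(1/b)\le1/2$. Let $k$ be the least power of two with $k\ge(b/\alpha)^8$, and let $S_j$ be a sum of $j$ independent copies of $N$. Since $12/11>2^{1/8}$ and $\beta_{\rm lin}-1\ge\alpha$, iterating (25) gives $\beta_{\rm lin}(S_k)\ge b$.

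Let $A$ be the source given by a representation $Z$, as in Appendix E. The first assertion, applied to the noise $S_k$, gives $D(A+S_k)\le D(A)/2$. By data processing,

$$D(A+S_j)-D(A+S_j+N)=I(N;X+S_j+N\,|\,Z)\le I(N;X+N\,|\,Z)=D(A)-D(A+N).$$

Summing over $0\le j<k$ gives $D(A)-D(A+N)\ge D(A)/(2k)$. Hence

$$1-\frac1{\beta_0}\ge\frac1{2k}\ge\frac{\alpha^8}{4b^8}.\qquad∎$$

## G Proofs of the corollaries

*Proof of Corollary 2.1.* Put $y=I(Y;Z)/R$ and $x=I(Y;Z_{\rm lin})/R$. Then $1/\beta<y\le\psi(x)\le C\sqrt x$, so $x\ge(C\beta)^{-2}$. Substituting this into the logarithm in $\psi$ gives $y\le x\,(C_0+2\ln(C\beta))^{C_0}$. With a large enough constant in $\beta'$, we get $\beta'x\ge\beta y$. Hence $R(1-\beta'x)\le R(1-\beta y)$. ∎

*Proof of Corollary 3.1.* The claim is trivial for uniform $N$. Otherwise $1/\beta_{\rm lin}\le1-\alpha$, so Theorem 3 gives $1/\beta_0\le\theta$. For the representation $Z=X+A$, (10) gives $I(X;Z)=n-H(A)$ and $I(Y;Z)=n-H(A+N)$. The entropy inequality now follows from (2). For the last claim, take $A$ uniform on $S$ and use $H(A+N)\le\log|S+\operatorname{supp}N|$. ∎

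*Proof of Corollary 3.2.* Let $f(P)=D(PN)-\dim P/\beta_{\rm lin}$. Then $f\le0$, and $f$ vanishes on some nonzero subspace. Submodularity of entropy gives

$$f(P+Q)+f(P\cap Q)\ge f(P)+f(Q),$$

so the zeros of $f$ are closed under sums. The sum of all zeros is therefore a zero of $f$, and it is a nonzero invariant subspace of $G^*$. The dual of an irreducible action is irreducible, so this subspace is $G^*$. The equation $f(G^*)=0$ is the stated formula. ∎
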